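# An exact criterion for controlling discrete unmeasured confounding with unknown noise distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects are known to be identifiable under a discrete hidden confounder when the mechanisms are piecewise affine and the noise is a Gaussian mixture. For a scalar effect, we show that neither restriction is needed, and we find the condition that replaces them. The noise components may be any smooth distributions, and their number is unknown. The mechanism is monotone in the noise. It may combine unknown smooth features of the cause and of the noise through any map definable in a given o-minimal structure, such as a neural network of unknown architecture. We prove that interventional distributions are identifiable if and only if the observed conditional distribution function is nowhere a definable function of the effect and of features of the cause. In that case all counterfactuals are identifiable too. No instrument, proxy or genericity assumption is used. A second theorem covers continuous confounders, with definable differential equations in place of definable functions.

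## 1 Introduction

A hidden batch, site or subpopulation can influence both a cause $X$ and its effect $Y$, so that $P(Y\mid X)$ differs from $P(Y\mid \mathrm{do}(X))$. Knowing that the confounder takes finitely many values does not by itself close this gap. Any observed distribution can be reproduced without confounding, by feeding independent uniform noise into the conditional quantile function. This is the Darmois construction [1]. Identification therefore requires additional variables or a restriction on the mechanism.

Burauel, Eberhardt and Besserve [2] showed that a restriction can suffice. Building on [3], they identify causal effects from $P(X,Y)$ when the data are a piecewise affine image of a Gaussian mixture. They leave open what happens outside this class, and they point to discreteness as a substantial assumption. Their argument relies on the Gaussian form of the components, which an analyst can rarely justify for a variable that is never observed.

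We answer their question for a scalar effect, and for systems of scalar equations. We consider mechanisms

$$Y=A\big(\alpha(X),\phi(U)\big),$$

where the features $\alpha$ and $\phi$ are unknown smooth maps of unknown finite dimension. Only their interaction $A$ is restricted, to a class $\mathcal R$ such as the semialgebraic maps. This includes additive noise models, location-scale models, linear quantile regression, and neural networks applied to arbitrary features. The noise $U$ is independent of $X$ given a finite confounder, and its component distributions are unknown.

Our main result (Theorem 3.4) is that there is exactly one obstruction to identification. Effects fail to be identifiable precisely when $\mathcal R$ can express a piece of the observed conditional distribution function, so that the Darmois construction can be run locally with any noise. Theorem 3.6 extends the analysis to continuous confounders. Section 4 applies the criterion to specific models and to larger graphs.

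**Notations.** Smooth means $C^\infty$. We write $j^m c$ for the vector of all partial derivatives of $c$ of order at most $m$, including $c$ itself. The derivative in the $i$-th coordinate of $x$ is $\partial_i$. The inverse of a function of $(x,u)$ is always taken in its second argument. Tildes mark a competing model.

## 2 Background

**Confounded cause-effect models.** We study the structural equation $Y:=f(X,U)$, with $X\in\mathbb R^n$ and scalar $Y$ and $U$. Confounding is dependence between $X$ and $U$. Under $\mathrm{do}(X=x)$, the effect is $f(x,U)$ with $U$ drawn from its marginal distribution. If $f$ is increasing in $u$, a unit observed at $(x,y)$ has counterfactual outcome $f(x',f^{-1}(x,y))$ under $x'$. We need no model for how $X$ is generated.

**Definable maps.** A structure $\mathcal R$ on the real field is a collection of subsets of the spaces $\mathbb R^d$, called definable. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. It is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals [4]. A map is definable if its graph is. Compositions, derivatives and local inverses of definable maps are definable.

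We fix an o-minimal structure $\mathcal R$ with *smooth cell decomposition*: the domain of every definable map splits into finitely many smooth cells on which the map is smooth. The following examples have this property, even with analytic cells and maps [5].

- $\mathbb R_{\rm alg}$ consists of the semialgebraic sets. It defines all ReLU networks, all rational splines, and their inverses.
- $\mathbb R_{\exp}$ adds the exponential. It also defines all networks with sigmoid, tanh, softplus or softmax layers.
- $\mathbb R_{\rm an}$ defines the restriction of every real-analytic map to a compact box in its domain.

## 3 Theoretical framework for deconfounding with unknown noise

### 3.1 General setting

The cause takes values in a connected open set $\mathcal X\subset\mathbb R^n$, every nonempty open subset of which has positive probability. The noise takes values in an open interval $\mathcal U$. We write

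$$G(x,u)=P(U\le u\mid X=x),\qquad F(x,y)=P(Y\le y\mid X=x).$$

A function of $(x,u)$ is called **$\mathcal R$-structured** if, near each point of a dense open set, it equals $A(\alpha(x),\phi(u))$ for a definable $A$ and smooth vector-valued maps $\alpha,\phi$. The maps $\alpha$ and $\phi$ need not be definable or analytic. All three maps may change from one neighborhood to another.

**Assumption 3.1.** The mechanism $f:\mathcal X\times\mathcal U\to\mathbb R$ is continuous, strictly increasing in $u$, and $\mathcal R$-structured.

**Assumption 3.2.** The variables $X$ and $U$ are independent given some $H\in\{1,\dots,K\}$, so that

$$G(x,u)=\sum_{h=1}^K w_h(x)\,G_h(u),\qquad w_h(x)=P(H=h\mid X=x).$$

The distribution functions $G_h$ are smooth on $\mathcal U$, and $\partial_uG>0$. The weights $w_h$ are locally Lipschitz, and smooth outside a closed set of Lebesgue measure zero.

Since $F(x,f(x,u))=G(x,u)$, the map $(x,u)\mapsto(x,f(x,u))$ is a homeomorphism onto the open set $\Omega=\{(x,y):0<F(x,y)<1\}$. Our criterion concerns the observed function $F$ alone.

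**Definition 3.3.** A *definable patch* of $F$ is a nonempty open subset of $\Omega$ on which

$$F(x,y)=B(c(x),y)$$

for a definable $B$ and a smooth vector-valued $c$.

Here $y$ enters directly, without features. In particular, $F$ has no definable patch if, for a dense set of $x$, the function $F(x,\cdot)$ is not definable on any interval where it is strictly increasing.

### 3.2 Identifiability

A *competing model* is any model that satisfies the same assumptions and has the same $P(X,Y)$. Its number of classes, component distributions, features and interaction may all differ from the true ones.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, the following are equivalent.*

*(a) $F$ has no definable patch.*

*(b) For every competing model there is an increasing diffeomorphism $\psi:\mathcal U\to\tilde{\mathcal U}$ such that*
$$f(x,u)=\tilde f(x,\psi(u))\ \text{ for all }x,u,\qquad (X,\tilde U)\overset{d}{=}(X,\psi(U)).$$

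*(c) Every competing model has the same $P(Y\mid\mathrm{do}(X=x))$ for all $x\in\mathcal X$.*

*If (a) fails, then (c) is violated by a competing model with $K+1$ classes.*

*Sketch of the proof (Appendix A has the details).* Two models with the same observed distribution are linked by a change of noise $v=g(x,u)$. To get (b) from (a), we must show that $g$ does not depend on $x$.

**(1)** We eliminate the unknown features of the noise. Locally, a unit's counterfactual outcome is a definable function of its observed outcome, finitely many derivatives of $F$ there, and features of the two causes. Otherwise a free parameter would remain, and varying it would trace out a definable patch.

**(2)** We move a unit through several values of the cause, alternating between the counterfactuals of the two models. By (1), the result is a definable function of features, so the same elimination applies to the intermediate causes. It shows that $g$ is locally a shift $t\mapsto t+s(x)$ in suitable noise coordinates.

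**(3)** A nonconstant shift extends to the whole line in the coordinate $t$. Two finite mixtures related by such a shift solve a linear differential equation with constant coefficients. No such solution is bounded and strictly monotone on the line.

Conversely, on a patch we can perturb the noise distribution and compensate in the mechanism. This changes the interventional distribution. ∎

**Recovery of causal effects.** Under (a), any model of the class that fits $P(X,Y)$ gives correct causal answers, even if its classes have nothing to do with the true ones.

**Corollary 3.5.** *Under Assumptions 3.1 and 3.2, suppose $F$ has no definable patch, and take any competing model. The true counterfactual outcome under $x'$ of a unit observed at $(x,y)$ is $\tilde f(x',\tilde f^{-1}(x,y))$. The true $P(Y\mid\mathrm{do}(X=x'))$ is the law of $\tilde f(x',\tilde f^{-1}(X,Y))$. Moreover, $U$ is independent of $X$ if and only if $\tilde U$ is.*

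*Proof.* All three statements are unchanged by the reparameterization $\psi$ in (b). ∎

### 3.3 Continuous confounders

Discreteness enters only in step (3). The first two steps also work under the following assumption, which places no limit on the number of values of the confounder.

**Assumption 3.2′.** The function $G$ is smooth on $\mathcal X\times\mathcal U$, satisfies $\partial_uG>0$, and is $\mathcal R$-structured.

For $\mathcal R=\mathbb R_{\rm an}$, this allows every copula with a positive analytic density, combined with arbitrary smooth positive marginal densities. A *differential patch* of $F$ is a nonempty open subset of $\Omega$ on which $F$ is smooth and

$$\partial_y^kF=B\big(c(x),y,F,\partial_yF,\dots,\partial_y^{k-1}F\big)$$

for some $k\ge0$, definable $B$ and smooth $c$. The case $k=0$ is a definable patch.

**Theorem 3.6.** *Let the true and competing models satisfy Assumptions 3.1 and 3.2′. If $F$ has no differential patch, then statements (b) and (c) of Theorem 3.4 hold. If $\mathcal R=\mathbb R_{\rm an}$, then (a), (b) and (c) are again equivalent.*

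For general $\mathcal R$, condition (a) is not enough here. Take $\mathcal R=\mathbb R_{\rm alg}$, $Y=\beta X+U$ and $G(x,u)=1/(1+e^{\gamma x}e^{-u})$. Only $\beta+\gamma$ is identified. The logistic function $F$ has no definable patch, but it solves $\partial_yF=F(1-F)$. A finite confounder thus permits identification for distributions that solve a definable differential equation, provided they are not themselves definable.

## 4 Applications

**Quantile regression without instruments.** Consider $Y=\alpha(X)^\top\beta(U)$, with $\alpha$ and $\beta$ smooth and unknown. This contains linear quantile regression [6], additive noise models and location-scale models. It is $\mathbb R_{\rm alg}$-structured. Under Assumptions 3.1 and 3.2, the mechanism is therefore identifiable unless $F(x,\cdot)$ is a nonconstant algebraic function on some interval for every $x$ in an open set.

**Neural mechanisms.** When the noise enters $A$ directly, the criterion can be checked on the noise.

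**Proposition 4.1.** *Under Assumptions 3.1 and 3.2, suppose the true mechanism can be represented with $\phi(u)=u$. If no convex combination of $G_1,\dots,G_K$ with positive derivative on $\mathcal U$ is definable on a subinterval of $\mathcal U$, then $F$ has no definable patch. This holds in each of the following cases.*

1. *$\mathcal R=\mathbb R_{\rm alg}$, the interval $\mathcal U$ is unbounded above, and each $G_h$ is analytic with $1-G_h(u)$ decaying faster than every power of $u$.*
2. *$\mathcal R=\mathbb R_{\exp}$, and the components are nondegenerate Gaussians.*
3. *$\mathcal R=\mathbb R_{\rm an}$, and no convex combination of the $G_h$ is analytic on a subinterval of $\mathcal U$.*

The proof is in Appendix A. Case 1 includes Gaussian, logistic, Gumbel, gamma, Weibull and lognormal components. In every case the competing models may still use arbitrary smooth noise and arbitrary features.

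Case 1 contains the model of [2] with a scalar effect and nondegenerate components. To see this, take $H$ to be the component label of the effect noise, and reverse the sign of that noise if necessary. The weights are analytic functions of a continuous piecewise affine map, so Assumption 3.2 holds. Thus the effect in that model is identifiable even to an analyst who does not know that the noise is Gaussian or that the mechanism is piecewise affine.

**Larger graphs.** Let $W_j:=f_j(W_1,\dots,W_{j-1},U_j)$ for $j=1,\dots,d$, in a known causal order. Suppose that the $U_j$ are independent given a finite hidden $H$, and that each $f_j$ is an increasing homeomorphism onto $\mathbb R$ in its last argument. Suppose also that, for $j\ge2$, each pair $(W_{<j},W_j)$ satisfies Assumptions 3.1 and 3.2 with $\mathcal X=\mathbb R^{j-1}$.

**Corollary 4.2.** *If none of these pairs has a definable patch, then the parent sets and all interventional and counterfactual distributions are identifiable among such models.*

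*Proof.* Theorem 3.4 gives $f_j(\cdot,u)=\tilde f_j(\cdot,\psi_j(u))$ for $j\ge2$. For $j=1$, take $\psi_1=\tilde f_1^{-1}\circ f_1$. Solving the equations for the noises shows that $(\tilde U_j)_j$ has the joint law of $(\psi_j(U_j))_j$. The two models thus differ only by a relabeling of each noise. ∎

## 5 Discussion

The closest work is [2], from which we take the model and the question. It rests on the identifiability of piecewise affine decoders with Gaussian mixture priors [3], a theory recently extended to discontinuous and non-injective decoders [7]. These proofs match Gaussian components between two models. Ours never recovers the components.

Nonparametric methods for finite confounders usually use several conditionally independent variables to separate the classes [8]. Examples are multiple proxies or treatments [9] and sparse graphs [10]. Our setting has no such variables. Kitamura and Laage [11] identify nonparametric mixtures of additive regressions, and use instruments when the regressors are endogenous. Monotone nonadditive mechanisms are classically identified under exogeneity [12] or with an instrument [13–15]. Composing monotone maps between conditional distributions, as in our step (2), is also central to [14, 15]. Copula corrections [16] remove continuous confounding from linear models without instruments, and Theorem 3.6 is a nonlinear relative of them.

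Two ideas in the proof come from elsewhere. The first is that a family of maps whose compositions gain no new parameters comes from a group. This idea, and the differential test that we use for it, belong to web geometry [17] and to the Elekes–Rónyai theory [18]. The second concerns step (3), whose equation is an extension of the Levi-Civita functional equation of the kind studied by Shulman [19]. We prove the case we need directly. The main new tool is the elimination in Lemma A.2, which brings these ideas to bear on arbitrary smooth features.

**Limitations.** The results concern the population distribution, and we give no estimator or finite-sample guarantee. The causal order must be known, the cause must be continuous, and the mechanism must be monotone in the noise. Identifiability is relative to $\mathcal R$: a larger structure admits more competing models and more patches. Vector effects are covered only through Corollary 4.2, so we do not subsume the non-triangular vector case of [2]. Appendix B shows that identification can fail for general vector mechanisms of our form, and also when the noise density has a jump.

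## 6 Conclusion

For monotone mechanisms whose features interact through a definable map, we have characterized when a discrete hidden confounder can be controlled for. The answer depends only on the observed conditional distribution, and it is the same for interventions as for counterfactuals. It also explains why Gaussian noise works with piecewise affine mechanisms: the Gaussian distribution function is not algebraic. Finding subclasses in which this identification is stable enough for estimation is the natural next step.

# Appendices

## A Proofs of the main results

### A.1 Eliminating unknown features

We call a map *tame* if it is smooth and definable on an open set. We use the following standard facts about smooth cells [4, 5].

- Each coordinate of a cell is either *bound* or *free*. A bound coordinate is a definable function of the preceding ones. A free coordinate ranges over an open interval whose endpoints are infinite or depend continuously on the preceding ones.
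- Cells are locally closed. Projection to the free coordinates is a definable diffeomorphism onto an open set.
- If the last $e$ coordinates of a cell $C$ are free, then $C$ is relatively open in $C'\times\mathbb R^e$, where $C'$ is its projection to the other coordinates.

**Lemma A.1.** *Let $c$ be a continuous map from a nonempty open set $O$ into a definable set $D$, and let $B$ be a definable map on $D$. There are a nonempty open $O'\subset O$, a cell $C\subset D$ containing $c(O')$, and a tame map $B'$ with $B\circ c=B'\circ c$ on $O'$.*

*Proof.* Partition $D$ into finitely many cells on which $B$ is smooth. Their preimages cover $O$, so one preimage is dense in some open set. It is locally closed, and hence has nonempty interior $O'$. Let $C$ be that cell and $\pi$ the projection to its free coordinates. Take $B'=B\circ(\pi|_C)^{-1}\circ\pi$. ∎

**Lemma A.2 (elimination).** *Assume that $F$ has no definable patch. Let $s=(x,\sigma)$ and $r$ range over nonempty open sets, where $\sigma$ may be absent. Let $c(s)$ and $p(r)$ be smooth maps, let $M=(M_1,M_2)$ be a tame map into $\mathbb R^2$, and put $\eta(s,r)=M_1(c(s),p(r))$. Suppose that $\nabla_r\eta$ never vanishes, that the points $(x,\eta(s,r))$ lie in an open subset of $\Omega$ where $F$ is smooth, and that*

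$$F(x,\eta(s,r))=M_2(c(s),p(r)).$$

*Write $Q_m(s,y)=(y,\,j^mc(s),\,j^mF(x,y))$. Then there are an integer $m$, a tame map $N$ and nonempty open sets $S,R$ such that*

$$M(c(s'),p(r))=N\big(c(s'),Q_m(s,\eta(s,r))\big)\qquad(s,s'\in S,\ r\in R).\tag{A.1}$$

*Proof.* **Step 1:** *A minimal set of free parameters.* Put $q_m(s,r)=Q_m(s,\eta(s,r))$. Consider the representations

$$p=\Theta(q_m,p_I)\quad\text{on a nonempty open set }O\text{ of pairs }(s,r),\tag{A.2}$$

where $m\ge0$, $\Theta$ is definable and $p_I$ is a subvector of $p$. One exists, with $p_I=p$. Choose one with $|I|$ minimal over all $O$, $m$ and $\Theta$. By Lemma A.1 we may take $\Theta$ tame. For $t\in\mathbb R^I$ define

$$\Pi(s,y,t)=\Theta(Q_m(s,y),t),\qquad b_i(s,y,t)=D_cM_1\big(c(s),\Pi(s,y,t)\big)\,\partial_{s_i}c(s),$$

and consider the identities

$$M\big(c(s),\Pi(s,y,t)\big)=(y,F(x,y)),\qquad \partial_{s_i}\Pi+b_i\,\partial_y\Pi=0\ \text{ for all }i.\tag{A.3}$$

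They hold when $y=\eta(s,r)$ and $t=p_I(r)$ with $(s,r)\in O$. The first is the hypothesis. The second is the derivative of (A.2) in $s_i$, since $p$ does not depend on $s$.

**Step 2:** *The identities hold on an open set.* The entries of $\partial_{s_i}Q_m$ and $\partial_yQ_m$ are constants or entries of $Q_{m+1}$. So (A.3), together with the requirement that its terms be defined, says that $(Q_{m+1}(s,y),t)$ belongs to a fixed definable set $D$. By Lemma A.1, the map $(q_{m+1},p_I)$ sends a nonempty open $O'\subset O$ into a cell $C\subset D$.

The last $|I|$ coordinates of $C$ are free. Otherwise one entry of $p_I$ would be a definable function of $q_{m+1}$ and the other entries on $O'$, contradicting minimality. Hence $C$ is relatively open in $C'\times\mathbb R^I$.

Fix $(s_0,r_0)\in O'$, and put $y_0=\eta(s_0,r_0)$ and $t_0=p_I(r_0)$. The map $(s,r)\mapsto(s,\eta(s,r))$ is a submersion, so the image of $O'$ contains a neighborhood of $(s_0,y_0)$. On that neighborhood $Q_{m+1}(s,y)\in C'$. By relative openness, (A.3) holds for all $(s,y,t)$ near $(s_0,y_0,t_0)$.

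**Step 3:** *Propagation in $s$.* Take $(s,y,t)$ close to $(s_0,y_0,t_0)$ and $s'=(x',\sigma')$ close to $s_0$. Keeping $t$ fixed, solve $dy=\sum_i b_i\,ds_i$ along the segment from $s$ to $s'$. The solution stays in the neighborhood of Step 2, and $\Pi$ is constant along it by the second identity in (A.3). The first identity at the endpoint gives

$$M_2\big(c(s'),\Pi(s,y,t)\big)=F\Big(x',\,M_1\big(c(s'),\Pi(s,y,t)\big)\Big).\tag{A.4}$$

This holds on a box of points $(s',s,y,t)$ around $(s_0,s_0,y_0,t_0)$.

**Step 4:** *The free parameters have no effect.* Suppose that $M_1(c(s'),\Pi(s,y,t))$ has a nonzero derivative in some $t_k$ at a point of this box. Freeze $s$, $y$, $\sigma'$ and the other entries of $t$. Then $\Pi$ is a tame function $\Pi(t_k)$ of one variable, because $Q_m(s,y)$ is now a constant vector. The equation $y'=M_1(c,\Pi(t_k))$ has a tame local solution $t_k(c,y')$. Substituting it into (A.4) gives

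$$F(x',y')=B(c(x',\sigma'),y')$$

on an open set of pairs $(x',y')$, with $B$ tame. This is a definable patch, which is excluded.

Hence $M_1(c(s'),\Pi(s,y,t))$ does not depend on $t$ in the box. By (A.4), neither does $M_2(c(s'),\Pi(s,y,t))$. We may therefore replace $t=p_I(r)$ by $t_0$. This proves (A.1) near $(s_0,s_0,r_0)$, with $N(c,q)=M(c,\Theta(q,t_0))$. ∎

### A.2 Two competing models differ locally by a shift

In this subsection, two models have the same $P(X,Y)$, and $F$ has no definable patch. Both satisfy Assumption 3.1 and either Assumption 3.2 or Assumption 3.2′. Let $\mathcal X_0\subset\mathcal X$ be an open set of full measure over which $G$ and $\tilde G$ are smooth and $\mathcal R$-structured. Under Assumption 3.2, we take a set on which all the weights are smooth. Under Assumption 3.2′, we take $\mathcal X_0=\mathcal X$.

The conditional quantile functions $f(x,G^{-1}(x,\tau))$ and $\tilde f(x,\tilde G^{-1}(x,\tau))$ are continuous and agree for $P_X$-almost every $x$. Hence they agree everywhere. With $g(x,u)=\tilde G^{-1}(x,G(x,u))$, we obtain

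$$f(x,u)=\tilde f(x,g(x,u)),\qquad G(x,u)=\tilde G(x,g(x,u)).\tag{A.5}$$

Each $g(x,\cdot)$ is an increasing diffeomorphism from $\mathcal U$ onto $\tilde{\mathcal U}$. The function $g$ is smooth on $\mathcal X_0\times\mathcal U$, even where the mechanisms have kinks.

**Lemma A.3.** *Every nonempty open subset of $\mathcal X_0\times\mathcal U$ contains a point $(x_0,u_0)$ with the following properties. Near it, $f$ is smooth with $\partial_uf>0$. For $x_1,x_2,x_3$ near $x_0$ and $u$ near $u_0$, define $u_2$ by $g(x_2,u_2)=g(x_1,u)$. Then*

$$\big(f(x_3,u_2),\,G(x_3,u_2)\big)=M\big(a(x_3),e(u),p(x_1,x_2)\big)\tag{A.6}$$

*for a tame $M$ and smooth maps $a,e,p$.*

*Proof.* By Lemma A.1 we can shrink the given set so that, on it and on its image under $(x,u)\mapsto(x,g(x,u))$,

$$(f,G)(x,u)=L(a(x),z(u)),\qquad(\tilde f,\tilde G)(x,v)=\tilde L(a(x),\tilde z(v)).$$

Here $L,\tilde L$ are tame, $z,\tilde z$ are smooth, and the smooth map $a$ collects the features of $x$ from both models. By strict monotonicity we may also assume that $\partial_uf>0$ and $\partial_v\tilde f>0$. Then $F$ is smooth on the corresponding part of $\Omega$. Put $J_l(x,y)=(y,j^la(x),j^lF(x,y))$.

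Let $T(x,x',y)=f(x',f^{-1}(x,y))$ be the counterfactual map of the first model. Apply Lemma A.2 on a box, with $s=x$, $r=u$, $c=a$ and $p=z$. It gives a nonempty open $\Omega_1\subset\Omega$ such that

$$(T,F(x',T))=N(a(x'),J_m(x,y))\tag{A.7}$$

whenever $(x,y)$ and $(x',T)$ lie in $\Omega_1$. We claim that on the same set, for every $l$,

$$J_l(x',T)=N_l\big(j^la(x'),J_{m+l}(x,y)\big)\quad\text{with }N_l\text{ tame}.\tag{A.8}$$

The case $l=0$ is (A.7). By (A.7), the derivatives $T_y>0$ and $T_{x'_i}$ are tame functions of $(j^1a(x'),J_{m+1}(x,y))$. For any smooth function $\chi$, the chain rule gives

$$(\partial_y\chi)(x',T)=\frac{\partial_y[\chi(x',T)]}{T_y},\qquad(\partial_i\chi)(x',T)=\partial_{x'_i}[\chi(x',T)]-T_{x'_i}\,(\partial_y\chi)(x',T).$$

Applying this to the derivatives of $F$ of order $l$ proves the case $l+1$, and hence the claim.

Repeat the argument inside $\Omega_1$ for the counterfactual map $\tilde T$ of the second model. We obtain a nonempty open $\Omega_2\subset\Omega_1$ on which (A.8) holds for both maps, with a common $m$. Choose $(x_0,u_0)$ with $(x_0,f(x_0,u_0))\in\Omega_2$, and set

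$$y_0=f(x_0,u),\quad y_1=T(x_0,x_1,y_0),\quad y_2=\tilde T(x_1,x_2,y_1),\quad y_3=T(x_2,x_3,y_2).$$

By (A.5), $y_2=f(x_2,u_2)$, and so $y_3=f(x_3,u_2)$. By continuity, all four points $(x_k,y_k)$ lie in $\Omega_2$. Apply (A.8) to the three moves, with $l=2m$, $l=m$ and $l=0$ respectively. Composing gives (A.6), with

$$e(u)=J_{3m}(x_0,f(x_0,u)),\qquad p(x_1,x_2)=\big(j^{2m}a(x_1),\,j^ma(x_2)\big).\qquad∎$$

Fix a coordinate $i$. Define a smooth function $\mu$ on $\mathcal X_0\times\tilde{\mathcal U}$ by

$$\partial_ig(x,u)=\mu(x,g(x,u)).\tag{A.9}$$

**Lemma A.4.** *Wherever $\mu\ne0$, we have $\partial_i\partial_v\log|\mu(x,v)|=0$.*

*Proof.* Otherwise there is a nonempty open set on which both $\mu$ and $\partial_i\partial_v\log|\mu|$ are nonzero. Apply Lemma A.3 inside its preimage in $\mathcal X_0\times\mathcal U$, and work near the resulting point. Put

$$s=(x_3,u),\qquad r=(x_1,x_2),\qquad\eta(s,r)=f(x_3,u_2),\qquad v=g(x_1,u).$$

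Differentiate $g(x_2,u_2)=g(x_1,u)$ in the $i$-th coordinates of $x_1$ and $x_2$. This gives

$$\frac{\partial\eta}{\partial x_{1,i}}=\lambda\,\mu(x_1,v),\qquad\frac{\partial\eta}{\partial x_{2,i}}=-\lambda\,\mu(x_2,v),\qquad\lambda=\frac{\partial_uf(x_3,u_2)}{\partial_ug(x_2,u_2)}>0.\tag{A.10}$$

In particular $\nabla_r\eta\neq0$. By (A.6), Lemma A.2 applies with $c(s)=(a(x_3),e(u))$.

Fix $s\in S$. By (A.1), $\eta(s',r)$ is a smooth function of $s'$ and the single number $\eta(s,r)$. So the ratio of the two derivatives in (A.10) is the same at every $s'\in S$. Since $\partial v/\partial u>0$, the ratio $\mu(x_1,v)/\mu(x_2,v)$ does not depend on $v$ on an open set of triples $(x_1,x_2,v)$. On that set,

$$\partial_v\log|\mu(x_1,v)|=\partial_v\log|\mu(x_2,v)|.$$

Differentiating in $x_{1,i}$ gives $\partial_i\partial_v\log|\mu(x_1,v)|=0$, a contradiction. ∎

### A.3 Proof of Theorem 3.4

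**Lemma A.5.** *Let $I$ be an open interval, and suppose that*

$$E(s,t)=a(s)^\top b(t)=\tilde a(s)^\top\tilde b(t+s)\qquad(s\in I,\ t\in\mathbb R)$$

*for smooth vector-valued maps $a,b,\tilde a,\tilde b$. Then $E(s,\cdot)$ cannot be bounded and strictly monotone for every $s\in I$.*

*Proof.* Suppose it is. Let $d\ge1$ be the largest integer such that $\tilde a,\tilde a',\dots,\tilde a^{(d-1)}$ are linearly independent at some point. On an interval $I'$ around that point, $\tilde a^{(d)}=\sum_{k<d}q_k(s)\tilde a^{(k)}$ for scalar functions $q_k$. After regrouping terms, we may assume that the entries of $a$ are linearly independent functions on $I'$.

The operator $D=\partial_s-\partial_t$ annihilates $\tilde b(t+s)$. Hence $D^dE=\sum_{k<d}q_kD^kE$. Inserting $E=a^\top b$ gives

$$a(s)^\top b^{(d)}(t)=\sum_{k<d}e_k(s)^\top b^{(k)}(t)$$

for some vectors $e_k(s)$. Evaluate this at values of $s$ for which the vectors $a(s)$ form a basis. We obtain $b^{(d)}=\sum_{k<d}C_kb^{(k)}$ with constant matrices $C_k$.

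The entries of $b,\dots,b^{(d-1)}$ thus span a finite-dimensional space that is closed under differentiation. By the Cayley–Hamilton theorem, $\chi(\partial_t)b=0$ for a nonzero polynomial $\chi$.

Fix $s\in I'$. The function $\rho=\partial_tE(s,\cdot)$ is integrable and satisfies $\chi(\partial_t)\rho=0$. Its Fourier transform is continuous and vanishes outside a finite set. Hence $\rho=0$, a contradiction. ∎

**(a) implies (b).**

**Step 1:** *The shift extends to the whole line.* Suppose that $\mu(x_0,v_0)\ne0$ for some coordinate $i$ and some $x_0\in\mathcal X_0$. Restrict $x$ to the line through $x_0$ in direction $i$. On this line, choose a compact interval $I\subset\mathcal X_0$, with $x_0$ in its interior, on which $\mu(\cdot,v_0)$ has no zero. Let $V\subset\tilde{\mathcal U}$ be the largest open interval around $v_0$ such that $\mu$ has no zero on $I\times V$. By Lemma A.4,

$$\mu(x,v)=c(x)\kappa(v)\quad\text{on }I\times V,\qquad c(x)=\frac{\mu(x,v_0)}{\mu(x_0,v_0)},\quad\kappa(v)=\mu(x_0,v).$$

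Suppose an endpoint $v_*$ of $V$ lies in $\tilde{\mathcal U}$. By maximality and compactness, $\mu(x,v_*)=0$ for some $x\in I$. The factorization extends to $v_*$ by continuity, so $\mu(x,v_*)=0$ for every $x\in I$.

By (A.9), the curves $x\mapsto g(x,u)$ solve $dv/dx=\mu(x,v)$ on all of $I$, with values in $\tilde{\mathcal U}$. By uniqueness of solutions, a curve that starts in $V$ cannot reach such an endpoint. It therefore stays in $V$.

Let $\theta$ be a primitive of $1/\kappa$ on $V$, and let $s(x)=\int_{x_0}^xc$. Whenever $g(x_0,u)\in V$, integration gives

$$\theta(g(x,u))=\theta(g(x_0,u))+s(x)\qquad(x\in I).\tag{A.11}$$

Since $g(x_0,\cdot)$ is onto, $\theta(V)+s(I)\subset\theta(V)$. The set $s(I)$ is a neighborhood of zero, so $\theta(V)=\mathbb R$.

**Step 2:** *Finite mixtures admit no such shift.* For $t\in\mathbb R$, define $u(t)$ by $\theta(g(x_0,u(t)))=t$. Use $s$ as the coordinate on $I$. By (A.5) and (A.11),

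$$\sum_hw_h(x(s))\,G_h(u(t))=\sum_k\tilde w_k(x(s))\,\tilde G_k\big(\theta^{-1}(t+s)\big).$$

The left side is $G(x(s),u(t))$, which is bounded and strictly monotone in $t$. This contradicts Lemma A.5. Hence $\nabla_xg=0$ on $\mathcal X_0\times\mathcal U$.

**Step 3:** *Conclusion.* Fix $u$. By the implicit function theorem, $g(x,u)$ is locally a smooth function of the weights $(w(x),\tilde w(x))$. It is therefore locally Lipschitz in $x$. Its gradient vanishes almost everywhere on the connected set $\mathcal X$, so $g(x,u)=\psi(u)$. The two identities in (A.5) are now statement (b).

**(b) implies (c).** We have $\tilde f(x,\tilde U)\overset d=\tilde f(x,\psi(U))=f(x,U)$.

**(c) implies (a).** Suppose $F(x,y)=B(c(x),y)$ on a patch. We may take the patch to be a box over which the weights are smooth. Inverting $B$ in $y$ on that box gives a definable $C$ with

$$F^{-1}(x,\tau)=C(c(x),\tau)$$

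on the corresponding open set of pairs $(x,\tau)$.

Choose a small compact box of pairs $(x,u)$ that is mapped into the patch. Since $\partial_uG>0$, we can arrange that some class $h$ has $w_h>0$ and $G_h'>0$ on this box. Let $a(x)$ and $b(u)$ be nonzero, nonnegative smooth functions whose product is supported in its interior.

Split class $h$ into two classes, with weights $(w_h\pm\varepsilon a)/2$ and distribution functions $G_h\pm\varepsilon b$. Keep the law of $X$. For small $\varepsilon>0$, this satisfies Assumption 3.2, and

$$\tilde G(x,u)=G(x,u)+\varepsilon^2a(x)b(u).$$

Define $\tilde f(x,u)=F^{-1}(x,\tilde G(x,u))$. This mechanism is continuous and strictly increasing in $u$, and it reproduces $P(X,Y)$. It equals $f$ off the support of $ab$. On the box it equals $C(c(x),\tilde G(x,u))$ for small $\varepsilon$. So it is $\mathcal R$-structured, and we have a competing model with $K+1$ classes.

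Take $x$ with $a(x)=0$ and $u$ with $b(u)>0$. Then $\tilde f(x,\cdot)=f(x,\cdot)$. Under $\mathrm{do}(X=x)$, the event $Y\le f(x,u)$ has probability $\mathbb E\,G(X,u)$ in the true model. In the competing model its probability is larger by $\varepsilon^2b(u)\,\mathbb E\,a(X)>0$. Thus (c) fails. ∎

### A.4 Proof of Theorem 3.6

Assume that $F$ has no differential patch. By Lemma A.1 it has no definable patch, so Appendix A.2 applies with $\mathcal X_0=\mathcal X$. It suffices to show that $\mu\equiv0$ for each coordinate.

Suppose not, and take $(x_0,u_0)$ from Lemma A.3 with $\mu(x_0,g(x_0,u_0))\ne0$. By Lemma A.4, identity (A.11) holds locally along the coordinate line through $x_0$. Use $t=\theta(g(x_0,u))$ as the noise coordinate, and put

$$\gamma(x,t)=\big(f(x,u(t)),\,G(x,u(t))\big).$$

In (A.6), take $x_2=x_0$ and let $x_1$ move along the line. Then $u_2$ has coordinate $t+s$, where $s=s(x_1)$. After reparameterizing $e$ and $p$, we obtain

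$$\gamma(x,t+s)=M(a(x),e(t),p(s)).$$

Differentiating in $s$ at $s=0$ shows that every $\partial_t^k\gamma(x,t)$ is a definable function of $(a(x),e(t))$. Along $y=\gamma_1(x,t)$ we have $F=\gamma_2$ and $\partial_y=(\partial_t\gamma_1)^{-1}\partial_t$. Consequently, for every $k$,

$$\partial_y^kF(x,y)=B_k(a(x),e(t))\quad\text{with }B_k\text{ definable}.$$

Let $d$ be the length of the vector $e$. Consider the definable set of all points $(a,B_0(a,e),\dots,B_d(a,e))$. Its fibers over $a$ have dimension at most $d$, since definable maps do not increase dimension. So every cell in this set has a bound coordinate among its last $d+1$.

Apply Lemma A.1 to the map $(x,y)\mapsto(a(x),F,\dots,\partial_y^dF)$. On a nonempty open set, some $\partial_y^kF$ is a definable function of $a(x)$ and the lower derivatives. This is a differential patch, a contradiction. Hence (b) and (c) hold.

Now let $\mathcal R=\mathbb R_{\rm an}$, and consider a differential patch of order $k\ge1$. Lemma A.1 with analytic cells lets us take $B$ analytic. The solution of an analytic differential equation is analytic in $y$, in the parameters $c$ and in the initial values at a point $y_0$. It is therefore definable on a small box. The initial values $\partial_y^lF(x,y_0)$ are smooth in $x$, so they can be appended to $c(x)$. Every differential patch thus contains a definable patch, and (a) implies (b).

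As before, (b) implies (c). If (a) fails, the perturbation $\tilde G=G+\varepsilon^2ab$ of Appendix A.3 preserves Assumption 3.2′, and the same construction violates (c). ∎

### A.5 Proof of Proposition 4.1

Suppose that $F$ has a definable patch. The patch meets the image of the dense open set on which $f=A(\alpha(x),u)$ locally. For some $x$, the function $\Gamma=G(x,\cdot)=F(x,f(x,\cdot))$ is then definable on an interval. It is a convex combination of the $G_h$ with positive derivative. This proves the first claim. We now rule out such a $\Gamma$ in each case.

*Case 1.* On an interval, $e=1-\Gamma$ satisfies a nontrivial polynomial relation $\sum_kr_k(u)e(u)^k=0$. By analyticity, the relation holds on all of $\mathcal U$. Since $e>0$, we may divide by a power of $e$ and assume that $r_0$ is a nonzero polynomial. Then $|r_0(u)|\le e(u)\sum_{k\ge1}|r_k(u)|$, which tends to zero as $u\to\infty$. This is impossible.

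*Case 2.* We use three known results.

- A function definable in $\mathbb R_{\exp}$ is piecewise a coordinate of a nonsingular solution of a system of exponential polynomial equations [20]. By the holomorphic implicit function theorem, it is locally exponentially algebraic in the sense of [21].
- An exponentially algebraic primitive of an elementary function is elementary [21, Theorem A].
- Let $q_h$ be quadratic polynomials with nonconstant pairwise differences. If $\sum_hc_he^{q_h}$ has an elementary primitive, then so does each term, and this forces every constant $c_h$ to be zero (Liouville; see [22]).

The first two make $\Gamma$ elementary on an interval. Its derivative is a nonzero Gaussian mixture density, which contradicts the third.

*Case 3.* A function definable in $\mathbb R_{\rm an}$ on an interval is analytic on a subinterval. ∎

## B Two assumptions that cannot be dropped

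Both examples use $\mathcal R=\mathbb R_{\rm alg}$ and a scalar cause with full support on $\mathbb R$.

**General vector mechanisms.** Let $Y\sim\mathcal N(0,I_3)$ be independent of $X$, with density $\varphi$. The model $Y:=U$ with independent Gaussian noise fits this distribution and has no causal effect. We construct another model that has one.

Let $n(x)=(\cos x,\sin x,0)$. Choose a smooth, compactly supported function $b$ on $\mathbb R^3$ with no axis of rotational symmetry, and put $\xi(v)=v\times\nabla b(v)$. Let $\tilde f(x,v)$ be the rotation of $v$ about $n(x)$ through the angle $\varepsilon b(v)$. By Rodrigues' formula, $\tilde f$ is a polynomial in the features $n(x)$, $v$, $\cos\varepsilon b(v)$ and $\sin\varepsilon b(v)$. For small $\varepsilon$, it is a norm-preserving diffeomorphism in $v$ with Jacobian determinant $1+\varepsilon\,n(x)^\top\xi(v)$.

Give the noise the conditional density $\varphi\,(1+\varepsilon\,n(x)^\top\xi)$. This is a mixture of the four smooth positive densities $\varphi\,(1\pm2\varepsilon\xi_k)$, $k=1,2$, with weights $(1\pm n_k(x))/4$. By change of variables, $Y$ given $X=x$ is standard Gaussian.

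The marginal noise density is $\varphi\,(1+\varepsilon\,\bar n^\top\xi)$, where $\bar n=\mathbb E\,n(X)$. So $Y$ is standard Gaussian under $\mathrm{do}(X=x)$ only if $(n(x)-\bar n)^\top\xi\equiv0$. Since $|\bar n|<1$, the vector $n(x)-\bar n$ is nonzero, and it would be an axis of symmetry of $b$. The two models therefore disagree about every intervention.

**Noise densities with a jump.** Let $w:\mathbb R\to(0,1)$ be smooth and nonconstant. Let $U$ be uniform on $(0,1)$ and independent of $X$, and set

$$f(x,u)=\begin{cases}\log u-\log w(x),&u\le w(x),\\ \log(1-w(x))-\log(1-u),&u>w(x).\end{cases}$$

This model satisfies Assumptions 3.1 and 3.2, and its interventional distribution depends on $x$. Its conditional distribution function is $w(x)e^y$ for $y\le0$ and $1-(1-w(x))e^{-y}$ for $y>0$, so it has no definable patch.

The same observed distribution arises from $Y:=\tilde U$, where $\tilde U$ is a negative or a positive exponential variable with class probabilities $w(x)$ and $1-w(x)$. That model has no causal effect. It violates Assumption 3.2 only at the single noise value zero.
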